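\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\up}[1]{\lceil #1\rceil}
\newcommand{\dn}[1]{\lfloor #1\rfloor}

\title{Transversality and Existence for Infinite Horizon\\
Variational Problems on Products of Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study multiple-integral variational problems on a product of $d$
unbounded time scales, under Brock's criterion of weak maximality along
boxes. One improper integral, $\int A(\sigma(t))^{-q}\Delta t$, governs
both transversality and existence. Here $A$ is the area of the terminal
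faces of a box and $q>1$ is the order of the Taylor remainder of the
Lagrangian. If the integral converges, weakly maximal extremals satisfy
a transversality condition, with no concavity or interchange-of-limits
hypothesis, but Brock's existence theorem fails. If it diverges, the
transversality condition can fail, but concave problems that have a
turnpike with bounded costates and gradient, and initial data of finite
loss, are solvable. For $q=2$ the integral always diverges when $d=1$
and always converges when $d\ge3$; when $d=2$ it depends on the time
scales.
\end{abstract}


\section{Introduction}

Two questions have accompanied infinite horizon optimization since
Ramsey \cite{Ramsey}: whether an optimal path exists, and which
condition it satisfies at infinity. After the work of Gale \cite{Gale},
Brock \cite{Brock} introduced weak maximality and proved that, in a
concave model with a unique golden rule, a path of least finite value
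loss is weakly maximal. Continuous time and distributed parameter
versions can be found in \cite{CHL}. On the other hand, the usual
transversality conditions are not necessary in general \cite{Halkin}.
They are obtained under additional assumptions
\cite{BDP,Kami,Michel}, or replaced by weaker inclusions for the
costate \cite{Khlopin}.

Malinowska, Martins and Torres \cite{MMT} brought Brock's criterion to
time scales. They derived the condition
\begin{equation}\label{old}
\liminf_{T\to+\infty}\ \partial_3L(T,x^\sigma(T),x^\Delta(T))\,x(T)=0
\end{equation}
from three hypotheses on the interchange of limits which, as they point
out, cannot be checked in advance. The higher-order case is treated in
\cite{MT} under hypotheses of the same kind. In all these works a
single variable tends to infinity. Variational problems with two time
scale variables were introduced by Bohner and Guseinov \cite{BG07}, on
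bounded domains.

Here we ask on which domains the transversality condition holds without
such hypotheses, and on which domains Brock's existence theorem holds.
Among all products $\T_1\times\cdots\times\T_d$ of unbounded time scales
the two classes turn out to be complementary. They are separated by the
improper delta integral (\textrm{cf.} \cite{BG03})
\begin{equation}\label{test}
\II=\int^{+\infty}\!\!\!\cdots\!\int^{+\infty}
\frac{\Delta t_1\cdots\Delta t_d}{A(\sigma(t))^{q}},
\qquad A(t)=\sum_{i=1}^d\prod_{j\ne i}t_j ,
\end{equation}
where $q$ is the order of the Taylor remainder of the Lagrangian
($q=2$ in the smooth nondegenerate case). If $\II<+\infty$, a pointwise
bound on this remainder is enough to give the transversality condition
at a weakly maximal extremal (Theorem~\ref{thm:tvc}). However, a concave
problem whose turnpike has uniformly positive costates then has no weakly
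maximal solution at all. If $\II=+\infty$, the transversality condition
can fail and the existence theorem holds (Theorem~\ref{thm:ex}, under
hypothesis (H) below). For $d=1$ the integral always diverges, which
accounts for the classical picture. For autonomous problems satisfying
(H) in continuous time we also decide existence for costates of
arbitrary signs, both along boxes when $q=2$ (Theorem~\ref{thm:signs})
and, for every $q$, when the shape of the horizons may be chosen freely
(Theorem~\ref{thm:rank}). We know of no earlier criterion of this kind
for weak maximality with several unbounded variables.

Several of our tools come from elsewhere. Minimization of the value loss
is Brock's method, and variations of the form $\alpha x_*$ are used in
\cite{MMT}. Divergence tests in one-sector growth theory go back to Cass
\cite{Cass}; see \cite{MZ} for weak maximality. Lemmas~\ref{lem:no} and
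\ref{lem:yes} and Theorem~\ref{thm:rank} are modelled on the cut and flow
criteria for recurrence \cite{Lyons,NW} and on the test function method
for differential inequalities \cite{MP}, where the Euclidean exponent
$d/(d-1)$ is familiar. The change of behavior in dimension three
parallels Brown's link between admissibility and recurrence
\cite{Brown}. What has to be added here is control of all boxes at once,
however elongated, on time scales with arbitrary gaps, and of solutions
and competitors with arbitrary growth.


\section{Preliminaries}

We use the standard notation of the time scale calculus \cite{BP}.
Throughout, $\T_1,\dots,\T_d$ are time scales with $\min\T_i=0$ and
$\sup\T_i=+\infty$, and $\T$ is their product. We fix $1<q<+\infty$ and
put $q'=q/(q-1)$. All intervals are real intervals. The letters $c,C$
denote positive constants that may change from line to line.

A \emph{horizon} is a point $T\in\T$ with positive coordinates. We write
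$T\ge R$ if $T_i\ge R$ for all $i$, and
$\liminf_{T\to+\infty}=\lim_{R\to+\infty}\inf_{T\ge R}$. Let
\[
\Omega=\,]0,+\infty[^d,\qquad Q_T=\prod_{i}\,]0,T_i],\qquad
\Gamma_i(T)=\{s\in Q_T:s_i=T_i\}.
\]
The \emph{terminal faces} $\Gamma_i(T)$ carry the $(d-1)$-dimensional
Lebesgue measure (a unit mass if $d=1$). Their total area is $A(T)$.

It is convenient to write delta integrals as Lebesgue integrals. For
$r>0$ put
\[
\up r_i=\min\{t\in\T_i:t\ge r\},\qquad \dn r_i=\sup\{t\in\T_i:t<r\}.
\]
We omit the index when it is clear, and apply these maps to $s\in\Omega$
coordinatewise. Then $\up s=\sigma(\dn s)$ almost everywhere, and the
delta integral of $f$ from $0$ to $T$ is $\int_{Q_T}f(\dn s)\,ds$. A Borel
function of $\up s$ is called a \emph{step function}.

\begin{definition}
A \emph{field} with initial data $g=(g_1,\dots,g_d)$ is a step function
$x:\Omega\to\R^n$ for which there are step functions
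$\partial_1x,\dots,\partial_dx$ such that
$Dx:=(x,\partial_1x,\dots,\partial_dx)$ belongs to $L^q(Q_T)$ for all $T$
and
\begin{equation}\label{field}
x(s)=g_i(s')+\int_0^{\up{s_i}}\partial_ix(r,s')\,dr
\qquad\text{a.e.},\quad i=1,\dots,d.
\end{equation}
Here $s'$ is $s$ without its $i$th coordinate. A \emph{variation} is a
field with $g=0$.
\end{definition}

Thus, with $t=\dn s$, the value $x(s)$ stands for $x^\sigma(t)$, and
$\partial_ix(s)$ is the $i$th partial delta derivative, shifted forward
in the other variables. This is the convention of \cite{BG07} and, for
$d=1$, of \cite{MMT}. We work in the Sobolev class rather than in
$C^1_{rd}$ because we want existence theorems.

Formula \eqref{field} also defines $x$ on $\Gamma_i(T)$. With the upper
limit replaced by $\dn{s_i}$ it defines a function that we denote by
$x^{(i)}$. If $x$ is bounded, both have the same bound. A locally
Lipschitz $\theta:\T\to\R$ is identified with the scalar field
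$\theta(\up s)$. The product rule for absolutely continuous functions on
a time scale \cite{AOPV} gives
\begin{equation}\label{product}
\partial_i(\theta x)=\theta\,\partial_ix+(\partial_i\theta)\,x^{(i)}
=\theta^{(i)}\partial_ix+(\partial_i\theta)\,x .
\end{equation}

For a nonempty set $I\subseteq\{1,\dots,d\}$ define
\[
A_I(s)=\sum_{i\in I}\prod_{j\in I\setminus\{i\}}s_j,\qquad
\II(I)=\int_{]1,+\infty[^I}\frac{ds}{A_I(\up s)^q},
\]
and let $\II(\emptyset)=+\infty$. The integral \eqref{test} is
$\II:=\II(\{1,\dots,d\})$. We call the time scales $\T_i$, $i\in I$,
\emph{balanced} if their product contains a sequence tending to infinity
along which the ratios of the coordinates are bounded. This is so if
they are all equal, or if they all have bounded graininess.

\begin{lemma}\label{lem:test}
Let $k=|I|\ge1$ and $\kappa_m=2^{mq}\prod_{i\in I}\up{2^m}_i^{1-q}$. Then:
\begin{enumerate}
\item $\II(I)\le C\sum_{m\ge0}\kappa_m$;
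\item if $(k-1)(q-1)>1$, then $\II(I)<+\infty$;
\item if $(k-1)(q-1)\le1$ and the $\T_i$, $i\in I$, are balanced, then
$\II(I)=+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the set where $\up{s_i}$ is a smallest coordinate of $\up s$ and
lies in $[2^m,2^{m+1}[$. There $s_i<2^{m+1}$ and
$A_I(\up s)\ge\prod_{j\ne i}\max(s_j,\up{2^m}_j)$. Since
$\int_0^\infty\max(r,b)^{-q}dr=q'b^{1-q}$, the set contributes at most
$C2^m\prod_{j\ne i}\up{2^m}_j^{1-q}$. If it is nonempty, then
$\up{2^m}_i<2^{m+1}$, so this is at most $C\kappa_m$. This proves item~1.
Item~2 follows from $\kappa_m\le2^{m(1-(k-1)(q-1))}$. For item~3, let $T$
run through a sequence as in the definition of balanced. The box
$\prod_{i\in I}]T_i/2,T_i]$ contributes at least
$2^{-k}A_I(T)^{-q}\prod_iT_i\ge c(\min_iT_i)^{1-(k-1)(q-1)}\ge c$,
and these boxes leave every bounded set.
\end{proof}


\section{Main results}

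Let $L(t,z)$, $z=(u,v_1,\dots,v_d)\in(\R^n)^{d+1}$, be a Borel function
that is $C^1$ in $z$. We write $L(s,z)$ for $L(\dn s,z)$. Given initial
data $g$, we consider the problem
\begin{equation}\label{problem}
J_T(x)=\int_{Q_T}L(s,Dx(s))\,ds\longrightarrow\max,
\qquad T\to+\infty .
\end{equation}

\begin{definition}[weak maximality]
A field $x$ is \emph{admissible} if it has initial data $g$ and $L(s,Dx)$
is integrable on every $Q_T$. An admissible field $x_*$ is \emph{weakly
maximal} if
\[
\liminf_{T\to+\infty}\,[J_T(x)-J_T(x_*)]\le0
\]
for every admissible $x$.
\end{definition}

\begin{definition}
Let $x$ be a field such that $L(s,Dx)\in L^1(Q_T)$ and
$\ell:=\partial_zL(s,Dx)\in L^{q'}(Q_T)$ for all $T$. We call $x$ an
\emph{extremal} if there are locally bounded step functions
$p_1,\dots,p_d$, its \emph{costates}, such that
\begin{equation}\label{green}
\int_{Q_T}\ell\cdot Dh=F_T(h):=\sum_{i=1}^d\int_{\Gamma_i(T)}p_i\cdot h
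\end{equation}
for all horizons $T$ and all variations $h$. The \emph{value loss} of the
extremal is the function
\[
\delta(s,z)=L(s,Dx(s))+\ell(s)\cdot z-L(s,Dx(s)+z).
\]
\end{definition}

Identity \eqref{green} is the Euler--Lagrange equation after integration
by parts. For $d=1$ it follows from the equation of \cite{MMT}, with
$p_1(T)=\partial_3L(T,x^\sigma(T),x^\Delta(T))$ in the notation of
\eqref{old}. For $C^2$ solutions of a $C^2$ problem in continuous time it
is the divergence theorem, with $p_i=\partial L/\partial v_i$. On the
integer lattice it is summation by parts.

The next two lemmas decide whether a variation can keep the boundary
term $F_T$ above its value loss at all large horizons.

\begin{lemma}\label{lem:no}
Let $\II(I)=+\infty$. There is no variation $h$ such that, for some
$\gamma,R_0>0$,
\begin{equation}\label{ponzi}
\sum_{i\in I}\int_{\Gamma_i(T)}|h|\ \ge\
\gamma\Big(1+\int_{Q_T}|h|^q\Big)\qquad\text{for all }T\ge R_0 .
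\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{ponzi} holds; then $I\ne\emptyset$. Fix $T_j\ge R_0$
for $j\notin I$, and let $f$ be the integral of $|h|$ over
$\prod_{j\notin I}]0,T_j]$. By H\"older's inequality, $f$ satisfies
\eqref{ponzi} in the variables $s_i$, $i\in I$, with another $\gamma$.
Only these variables are used below.

We average \eqref{ponzi} over random horizons. For integers $m\ge0$ with
$2^m\ge2R_0$ put $T^m_i=\up{2^m}_i$. Let $U_i$ be independent random
variables in $]1/2,1[$ with
\[
\mathrm P(U_i\ge v)=\varphi(v):=(2-2v)^{q'},\qquad 1/2\le v\le1 .
\]
Their density is $2q'\varphi^{1/q}$. Define
\[
\tau^m_i=\up{U_iT_i^m}_i,\qquad
w^m(s)=\prod_i\mathrm P(\tau^m_i\ge s_i),\qquad
N_m=\mathrm E\int_{Q_{\tau^m}}f^q=\int w^mf^q .
\]
Then $R_0\le\tau^m_i\le T^m_i$, so $N_m$ is finite, and $w^m$ is
nondecreasing in $m$. On $B^m_i=\{s\in Q_{T^m}:s_i>T^m_i/2\}$ we have
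$\mathrm P(\tau^m_i\ge s_i)\ge\varphi(s_i/T^m_i)$. By \eqref{field},
almost surely the values of $f$ on $\Gamma_i(\tau^m)$ are its values at
$s_i=U_iT^m_i$. Hence
\[
\mathrm E\int_{\Gamma_i(\tau^m)}f
\le\frac{2q'}{T^m_i}\int_{B^m_i}(w^m)^{1/q}f
\le\frac{2q'}{T^m_i}\Big(\prod_jT^m_j\Big)^{1/q'}
\Big(\int_{B^m_i}w^mf^q\Big)^{1/q}.
\]
Taking expectations in \eqref{ponzi} and raising to the power $q$, we get
\begin{equation}\label{km}
\kappa_m(1+N_m)^q\le Ce_m,\qquad
e_m:=\sum_i\Big(\frac{2^m}{T^m_i}\Big)^q\int_{B^m_i}w^mf^q .
\end{equation}
If $s\in B^m_i$, then $s_i\le T^m_i$ and $2^m\le T^m_i<2s_i$. Therefore,
for each $s$ and $i$,
\[
\sum_{m:\ s\in B^m_i}\Big(\frac{2^m}{T^m_i}\Big)^q
\le\sum_{2^m<2s_i}\Big(\frac{2^m}{s_i}\Big)^q\le C .
\]
Since $w^l\le w^m$ for $l\le m$, it follows that
$S_m:=\sum_{l\le m}e_l\le CN_m$. By \eqref{km},
\[
\sum_m\kappa_m\le C\sum_m\frac{e_m}{(1+S_m)^q}
\le C\int_0^\infty\frac{dS}{(1+S)^q}<+\infty .
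\]
Lemma~\ref{lem:test} gives $\II(I)<+\infty$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:yes}
Let $\II(I)<+\infty$ and let $p_1,\dots,p_d$ be the costates of an
extremal. Let $\gamma,R_0>0$ and let $\eta$ be a variation such that
$D\eta$ is bounded, $D\eta=0$ wherever $s_j>R_0$ for some $j\notin I$, and
\begin{equation}\label{faces}
\int_{\Gamma_i(T)}p_i\cdot\eta\ge\gamma\prod_{j\in I\setminus\{i\}}T_j
\qquad\text{for all }i\in I,\ T\ge R_0 .
\end{equation}
Then for large $R$ there are variations $h_R$ such that
$F_T(h_R)\ge\gamma$ for all $T\ge R$, and $Dh_R\to0$ in both
$L^q(\Omega)$ and $L^\infty(\Omega)$ as $R\to+\infty$.
\end{lemma}

\begin{proof}
We may suppose that $I=\{1,\dots,k\}$; convergence of $\II(I)$ forces
$k\ge2$. Write $a\vee b=\max(a,b)$. For $R\ge\max_j\up{R_0\vee2}_j$ define
\[
\alpha(t)=\frac1{A_I(t_1\vee R,\dots,t_k\vee R)},\qquad h_R=\alpha\eta .
\]
The polynomial $A_I$ is affine in each variable, with nonnegative
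coefficients. Hence, when the $i$th coordinate decreases from $t'$ to
$t$, the function $\alpha$ is multiplied by a factor between $1$ and
$(t'\vee R)/(t\vee R)\le1+(t'-t)/R$. Thus $|\partial_i\alpha|\le\alpha/R$.
By \eqref{product}, $|Dh_R|\le C\alpha$, and $Dh_R=0$ wherever $s_j>R_0$
for some $j>k$. Translating by $1$ those coordinates that lie in $]0,1]$
shows that $\int_{]0,+\infty[^k}\alpha(\up s)^q\,ds\le2^k\II(I)$. As
$R\to+\infty$, $\alpha$ decreases uniformly to $0$. So $Dh_R\to0$ in both
norms.

Since $p_i\cdot\eta$ may change sign, we estimate $F_T(h_R)$ by writing
$\alpha$ as a positive mixture of indicators of large boxes. We use a
Gaussian representation of the kind studied in \cite{SS}. For
$\zeta\in\mathbb C^{k-1}$ put $\zeta_k=\zeta_1+\dots+\zeta_{k-1}$. The
Hermitian form $\sum_{j\le k}t_j|\zeta_j|^2$ has determinant $A_I(t)$.
Therefore
\begin{equation}\label{gauss}
\alpha(t)=\pi^{1-k}\int_{\mathbb C^{k-1}}\prod_{j\le k}\psi_j(t_j)\,d\zeta,
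\qquad\psi_j(r)=e^{-|\zeta_j|^2(r\vee R)} .
\end{equation}
Fix $\zeta$ with all $\zeta_j\ne0$, an index $i\le k$, and $T\ge R$. We
have $\psi_j(r)=\nu_j([r,+\infty[)$ for a finite positive measure $\nu_j$
on $[R,+\infty[$. For $u_j\ge R$, the conditions $s_j\le T_j$ and
$\up{s_j}\le u_j$ together mean that $s_j\le S_j$, where
\[
S_j=\max\{t\in\T_j:t\le\min(u_j,T_j)\}\ge R_0 .
\]
Apply \eqref{faces} with $T_j$ replaced by $S_j$ for
$j\in I\setminus\{i\}$, and integrate with respect to these $\nu_j$. The
result is
\[
\int_{\Gamma_i(T)}p_i\cdot\eta\prod_{j\in I\setminus\{i\}}\psi_j(\up{s_j})
\ \ge\ \gamma\prod_{j\in I\setminus\{i\}}\int_0^{T_j}\psi_j(\up r)\,dr
\ \ge\ \gamma\prod_{j\in I\setminus\{i\}}T_j\psi_j(T_j).
\]
Multiply by $\psi_i(T_i)$, integrate in $\zeta$, and sum over $i\le k$.
The faces with $i>k$ contribute nothing. By \eqref{gauss},
$F_T(h_R)\ge\gamma\,\alpha(T)A_I(T)=\gamma$.
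\end{proof}

We denote by $\langle f\rangle_{i,T}$ the mean value of $f$ on
$\Gamma_i(T)$.

\begin{theorem}[transversality]\label{thm:tvc}
Let $x_*$ be an admissible extremal, with costates $p_i$ and value loss
$\delta$.
\begin{enumerate}
\item Let $\II<+\infty$, and suppose that for some $\varepsilon_0>0$ we
have $|\delta(s,z)|\le C|z|^q$ for a.e.\ $s$ and all
$|z|\le\varepsilon_0$. If $x_*$ is weakly maximal, then
\begin{equation}\label{tvc1}
\min_i\ \liminf_{T\to+\infty}\,\langle p_i\cdot\eta\rangle_{i,T}\le0
\end{equation}
for every variation $\eta$ with $D\eta$ bounded. If, moreover, $Dx_*$ and
the costates are bounded, then
\begin{equation}\label{tvc2}
\min_i\ \liminf_{T\to+\infty}\,\langle p_i\cdot x_*\rangle_{i,T}
\ \le\ 0\ \le\
\max_i\ \limsup_{T\to+\infty}\,\langle p_i\cdot x_*\rangle_{i,T}.
\end{equation}
\item Let $\II=+\infty$. If the costates are bounded and
$\delta(s,z)\ge c|z|^q$ for a.e.\ $s$ and all $z$, then $x_*$ is weakly
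maximal, whether or not it satisfies \eqref{tvc1} or \eqref{tvc2}.
\end{enumerate}
\end{theorem}

\begin{remark}
When all $p_i\cdot x_*$ are nonnegative, the left side of \eqref{tvc2}
equals zero, as in \eqref{old}. The bound in item~1 can be read off the
Lagrangian. It holds with $q=2$ at every extremal if $\partial_zL$ is
Lipschitz in $z$ uniformly in $s$. It also holds at every extremal with
bounded $Dx_*$ if $L$ is autonomous and $C^2$. By Lemma~\ref{lem:test},
item~1 then applies on all products of three or more time scales.
Example~\ref{ex:sharp} shows that item~1 fails on every product with
$\II=+\infty$.
\end{remark}

\begin{proof}
For admissible $x_*+h$, identity \eqref{green} gives
\begin{equation}\label{diff}
J_T(x_*+h)-J_T(x_*)=F_T(h)-\int_{Q_T}\delta(s,Dh).
\end{equation}

1. If \eqref{tvc1} fails, Lemma~\ref{lem:yes} applies with
$I=\{1,\dots,d\}$. For large $R$ we have $|Dh_R|\le\varepsilon_0$, so
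$x_*+h_R$ is admissible, and \eqref{diff} is at least
$\gamma-C\|Dh_R\|_q^q\ge\gamma/2$ for all $T\ge R$. This contradicts weak
maximality. To get \eqref{tvc2}, take $\eta=\pm x_*\prod_j\min(t_j,1)$.
By \eqref{product} this is a variation with $D\eta$ bounded. It differs
from $\pm x_*$ on a fraction at most $\sum_j1/T_j$ of each large terminal
face, which does not affect the limits.

2. If $x_*$ is not weakly maximal, then for some $h$ the difference
\eqref{diff} exceeds a positive constant at all large horizons. This
implies \eqref{ponzi} with $I=\{1,\dots,d\}$, contrary to
Lemma~\ref{lem:no}.
\end{proof}

We turn to existence, under the following hypothesis.

\begin{itemize}
\item[(H)] $L$ is concave in $z$. There is an extremal $x^\circ$, the
\emph{turnpike}, whose gradient $\ell$ and costates $p_i$ are bounded and
whose value loss satisfies
\[
c|z|^q\le\delta(s,z)\le C|z|^q\qquad\text{for a.e.\ $s$ and all $z$.}
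\]
Some admissible field $x$ has finite \emph{total loss}
$\Lambda(x):=\int_\Omega\delta(s,Dx-Dx^\circ)$.
\end{itemize}

The turnpike need not be admissible. From now on $p_i$, $F_T$ and
$\delta$ refer to it. We call the problem \emph{autonomous} if $L=L(z)$
and $x^\circ$ is the constant $u^\circ$ that maximizes $L(u,0)$, the
golden rule. This is an extremal with the constant costates
$p_i=\frac{\partial L}{\partial v_i}(u^\circ,0)$. For instance, the bounds
in (H) hold with $q=2$ for every $C^2$ function $L(z)$ whose Hessian has
its eigenvalues in a fixed compact subset of $]-\infty,0[$. The last
sentence of (H) corresponds to Brock's assumption that a good program
exists.

\begin{lemma}\label{lem:loss}
Assume \textup{(H)}. Then $\Lambda$ attains its minimum among admissible
fields, and the following hold.
\begin{enumerate}
\item Every weakly maximal field minimizes $\Lambda$.
\item If a minimizer of $\Lambda$ is not weakly maximal, there are a
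variation $h$ and $\gamma,R_0>0$ with
\begin{equation}\label{over}
F_T(h)\ge\gamma\Big(1+\int_{Q_T}|h|^q\Big)\qquad\text{for all }T\ge R_0 .
\end{equation}
\item If there are variations $h_R$ with $\|Dh_R\|_q\to0$ and
$\liminf_{T\to+\infty}F_T(h_R)\ge\gamma>0$, then no field is weakly
maximal.
\end{enumerate}
\end{lemma}

\begin{proof}
After a translation we may take $x^\circ=0$. Let $\Lambda_T$ be the loss
on $Q_T$. For admissible $x,y$,
\begin{equation}\label{xy}
J_T(y)-J_T(x)=F_T(y-x)+\Lambda_T(x)-\Lambda_T(y).
\end{equation}
Convexity and the bounds on $\delta$ imply
\begin{equation}\label{lip}
|\delta(s,z+z')-\delta(s,z)|\le C(|z|+|z'|)^{q-1}|z'| .
\end{equation}
By \eqref{field}, the functions $Dx$ with $x$ admissible and of finite
loss form a closed affine subspace of $L^q(\Omega)$, which is nonempty by
(H). On it $\Lambda$ is convex, continuous and coercive, so it has a
minimizer $\bar x$.

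1. Let $x$ be weakly maximal and $h=x-\bar x$. For $0<\lambda<1$ put
$\theta(t)=\prod_ie_\lambda(t_i,0)^{-1}$, where $e_\lambda$ is the
exponential function of $\T_i$. Then
\[
\partial_i\theta=-\lambda\theta,\qquad0<\theta\le1,\qquad
\int_\Omega\theta\le\lambda^{-d},
\]
and $\theta\to1$ pointwise as $\lambda\to0$. We compare $x$ with
$y=x-\theta h$. By \eqref{product},
\begin{equation}\label{Dy}
Dy=(1-\theta)Dx+\theta\,(D\bar x+\lambda h^\flat),\qquad
h^\flat:=(0,h^{(1)},\dots,h^{(d)}).
\end{equation}
Let $N_T=\int_{Q_T}\theta|Dh|^q$. The function
$\partial_i(\theta|h|^q)=\theta\,\partial_i|h|^q-\lambda\theta|h^{(i)}|^q$
has a nonnegative integral over $Q_T$, because $h$ has zero initial data.
By convexity of $|\cdot|^q$ we have
$\partial_i|h|^q\le q|h|^{q-1}|\partial_ih|$, including on the gaps of
$\T_i$. Hence
\begin{equation}\label{hardy}
\int_{Q_T}\theta\,|\lambda h^\flat|^q\le C\lambda^{q-1}N_T .
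\end{equation}
By \eqref{Dy} and the convexity of $\delta$,
\[
\delta(s,Dx)-\delta(s,Dy)
\ge\theta\big[\delta(s,Dx)-\delta(s,D\bar x+\lambda h^\flat)\big]
\ge\theta\big[c|Dh|^q-C|D\bar x|^q-C|\lambda h^\flat|^q\big].
\]
Thus, for all small $\lambda$,
\begin{equation}\label{gain}
J_T(y)-J_T(x)\ge c_1N_T-C_1-F_T(\theta h),
\end{equation}
with $c_1,C_1>0$ independent of $\lambda$ and $T$. By \eqref{green},
\eqref{hardy} and H\"older's inequality,
\[
|F_T(\theta h)|\le C\int_{Q_T}|D(\theta h)|\le C\lambda^{-d/q'}N_T^{1/q}.
\]
If $N:=\int_\Omega\theta|Dh|^q$ were infinite, \eqref{gain} would tend to
$+\infty$, contrary to weak maximality. So $N$ is finite and
$D(\theta h)\in L^1(\Omega)$. On almost every line in the $i$th direction
$\theta h$ then has a limit at infinity, which is $0$ because $\theta h$
is integrable. Consequently
\[
\int_{\Gamma_i(T)}|\theta h|\le\int_{\{s_i>T_i\}}|\partial_i(\theta h)|
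\longrightarrow0,
\]
and $F_T(\theta h)\to0$. Now \eqref{gain} and weak maximality give
$N\le C_1/c_1$. Letting $\lambda\to0$, we get $Dh\in L^q(\Omega)$ by
Fatou's lemma. Hence $x$ and $y$ have finite loss, and \eqref{xy} gives
$\Lambda(x)\le\Lambda(y)$. By \eqref{Dy} and \eqref{hardy},
$Dy\to D\bar x$ in $L^q(\Omega)$ as $\lambda\to0$. Therefore
$\Lambda(x)\le\Lambda(\bar x)$.

2. Let $\bar x$ be the minimizer in question. There are an admissible
$y=\bar x+h$ and $\varepsilon>0$ such that, by \eqref{xy},
\[
F_T(h)\ge2\varepsilon+\Lambda_T(y)-\Lambda(\bar x)
\]
at all large horizons. Since $\Lambda_T(y)$ increases to
$\Lambda(y)\ge\Lambda(\bar x)$, the right side is eventually at least
$\varepsilon$. It is also at least $c\int_{Q_T}|h|^q-C$. A suitable convex
combination of these two bounds gives \eqref{over}.

3. A weakly maximal $x$ would have $Dx\in L^q(\Omega)$, by item~1. By
\eqref{lip}, for large $R$ we would have
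$|\Lambda_T(x+h_R)-\Lambda_T(x)|\le\gamma/2$ for all $T$. This contradicts
weak maximality, by \eqref{xy}.
\end{proof}

\begin{theorem}[existence]\label{thm:ex}
Assume \textup{(H)} and let $I\subseteq\{1,\dots,d\}$.
\begin{enumerate}
\item If $\II(I)=+\infty$ and $p_i=0$ for all $i\notin I$, then weakly
maximal fields exist, and they are precisely the minimizers of $\Lambda$.
\item If $\II(I)<+\infty$ and some $\xi\in\R^n$ satisfies
$\xi\cdot p_i\ge1$ everywhere for all $i\in I$, then no weakly maximal
field exists.
\end{enumerate}
In particular, consider an autonomous problem such that $0$ is not in the
convex hull of the nonzero costates. It has a weakly maximal field if
and only if $\II(\{i:p_i\ne0\})=+\infty$.
\end{theorem}

\begin{remark}
With $I=\{1,\dots,d\}$, item~1 says that every problem satisfying (H) is
solvable when $\II=+\infty$. Item~2 excludes all admissible fields,
whatever their growth. The condition on the convex hull holds whenever
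$L$ is nonincreasing in each component of each $v_i$, that is, whenever
investment is costly.
\end{remark}

\begin{proof}
1. Inequality \eqref{over} would imply \eqref{ponzi}. So the assertion
follows from Lemma~\ref{lem:no} and Lemma~\ref{lem:loss}.

2. For $j\notin I$ choose a compactly supported Lipschitz function
$b_j\ge0$ on $\T_j$ with $b_j(0)=0$ and $b_j\not\equiv0$. The variation
\[
\eta(t)=\xi\prod_{j\in I}\min(t_j,1)\prod_{j\notin I}b_j(t_j)
\]
satisfies the hypotheses of Lemma~\ref{lem:yes} for suitable $\gamma$ and
$R_0$. Now apply item~3 of Lemma~\ref{lem:loss}.

For the last assertion, $\xi$ is obtained by separating $0$ from the
convex hull.
\end{proof}

Costates of opposite directions can cancel each other. In continuous time
with quadratic loss we can say exactly when they do.

\begin{theorem}\label{thm:signs}
Let $\T_i=[0,+\infty[$ for all $i$ and $q=2$. An autonomous problem
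satisfying \textup{(H)} has a weakly maximal field if and only if, for any
three distinct indices $i,j,l$ with $p_i,p_j,p_l\ne0$, there are
$a_i,a_j,a_l>0$ such that $a_ip_i+a_jp_j+a_lp_l=0$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that $p_1,p_2,p_3$ are nonzero and satisfy no
such relation. If $0$ is not in their convex hull, item~2 of
Theorem~\ref{thm:ex} applies with $I=\{1,2,3\}$. Otherwise, after
relabelling, $p_2=-ap_1$ with $a>0$. Then $p_3$ is not parallel to $p_1$,
since there would be a positive relation. Choose $\xi,\xi'$ with
\[
\xi\cdot p_1=\xi'\cdot p_3=1,\qquad \xi\cdot p_3=\xi'\cdot p_1=0 .
\]
Let $b\ge0$ be smooth, nonzero, and supported in $[1,2]$. The functions
\[
G(r,s_3)=(1+r^{3/2}+s_3)^{-1},\qquad
H(s_1,s_2,s_3)=\big(s_1+s_2+(1+s_3)^{2/3}\big)^{-2}
\]
are square integrable on the quadrant and the octant respectively, and
$|\nabla G|\le CG$, $|\nabla H|\le CH$. Define
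\[
h=\Big[\xi\big(b(s_2)G(s_1,s_3)-b(s_1)G(s_2,s_3)\big)+\xi'H\Big]
\prod_{j\le3}\min(s_j,1)\prod_{j>3}b(s_j).
\]
Then $Dh\in L^2(\Omega)$. For large $T$ we have $p_i\cdot h\ge0$ on
$\Gamma_i(T)$ for every $i$. If $T_3\ge T_i^{3/2}$ for $i=1$ or $i=2$,
that face contributes at least
$c\int_1^{T_i^{3/2}}G(T_i,r)\,dr\ge c$. Otherwise $T_1,T_2>T_3^{2/3}$, and
the third face contributes at least
$c\int_{[1,T_3^{2/3}]^2}H(s_1,s_2,T_3)\,ds_1ds_2\ge c$. So
$\liminf F_T(h)>0$. The variations
$h_R=h\min(1,(s_1+s_2+s_3-R)^+)$ have the same boundary term at large
horizons, and $\|Dh_R\|_2\to0$. By item~3 of Lemma~\ref{lem:loss}, no
field is weakly maximal.

\emph{Sufficiency.} Let $p_1,\dots,p_k$ be the nonzero costates. If
$k\le2$, use Theorem~\ref{thm:ex} and Lemma~\ref{lem:test}. If $k\ge4$,
they are all parallel. Indeed, if $p_1,p_2$ were independent, then $p_3$
and $p_4$ would be combinations of them with negative coefficients, and
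$p_1,p_3,p_4$ could not satisfy a positive relation. No three parallel
costates may have the same direction, so $k\le4$. Two cases remain.
Suppose that \eqref{over} holds, and put $r_i=(s_i-R_0)^+$.

\emph{Case I}: $k=3$ and $\sum a_ip_i=0$ with $a_i>0$. Put
\[
\omega=a_1r_1+a_2r_2+a_3r_3,\qquad M=\{r_1r_2r_3=0\}.
\]

\emph{Case II}: $k=4$ and, after relabelling,
$a_1p_1=a_2p_2=-a_3p_3=-a_4p_4$ with $a_i>0$. Put
\[
\omega=\max(a_1r_1,a_2r_2)+\max(a_3r_3,a_4r_4),\qquad
M=\{r_1=r_2=0\}\cup\{r_3=r_4=0\}.
\]

We restrict $s_j$ to $]0,R_0]$ for $j>k$. In both cases
$\sum_i(\partial_i\omega)p_i=0$ a.e.\ outside $M$, and for $0<\lambda<1$
the set $M\cap\{\lambda\omega<1\}$ has measure at most $C\lambda^{-2}$.

Let $\varphi(v)=((1-v)^+)^4$ and $w=\varphi(\lambda\omega)$. Then
$w(s)=\mathrm P(s\in Q_\tau)$ for a bounded random horizon $\tau\ge R_0$,
given by $\tau_i=R_0+U_i/a_i$ for $i\le k$ and $\tau_j=R_0$ for $j>k$. In
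Case~I, $(U_1,U_2,U_3)$ has density
$-\lambda^3\varphi'''(\lambda(u_1+u_2+u_3))$ on the octant. In Case~II,
$U_1=U_2$, $U_3=U_4$, and $(U_1,U_3)$ has density
$\lambda^2\varphi''(\lambda(u_1+u_3))$ on the quadrant. We average
\eqref{over}, integrate by parts, and use $|\varphi'|\le4\varphi^{1/2}$:
\[
\gamma\Big(1+\int w|h|^2\Big)\le\int w\sum_{i\le k}p_i\cdot\partial_ih
\le C\lambda\int_Mw^{1/2}|h|\le C\Big(\int w|h|^2\Big)^{1/2}.
\]
Hence $\int w|h|^2$ stays bounded as $\lambda\to0$, so $h\in L^2(M)$. The
functions $\lambda w^{1/2}$ are bounded in $L^2(M)$ and tend uniformly to
$0$, hence weakly. The third member of the display therefore tends to
$0$, a contradiction. By Lemma~\ref{lem:loss}, the minimizers of
$\Lambda$ are weakly maximal.
\end{proof}

One might hope to restore existence by using horizons of another shape.
In continuous time, call a family $\mathcal E$ of bounded measurable
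subsets of $\Omega$ an \emph{exhaustion} if every cube $]0,R]^d$ is
contained in one of its members. An admissible field $x_*$ is
\emph{$\mathcal E$-maximal} if, for every admissible $x$,
\[
\lim_{R\to+\infty}\ \inf\Big\{\int_E[L(Dx)-L(Dx_*)]:
E\in\mathcal E,\ E\supseteq\,]0,R]^d\Big\}\le0 .
\]
Boxes give weak maximality. The family of all bounded measurable sets
gives the least demanding criterion.

\begin{theorem}\label{thm:rank}
Let $\T_i=[0,+\infty[$ for all $i$, and consider an autonomous problem
satisfying \textup{(H)}. Put
\[
W=\{(\xi\cdot p_1,\dots,\xi\cdot p_d):\xi\in\R^n\},\qquad
K=W\cap[0,+\infty[^d,
\]
and let $r$ be the dimension of the cone $K$. There is an exhaustion
$\mathcal E$ admitting an $\mathcal E$-maximal field if and only if
$(r-1)(q-1)\le1$.
\end{theorem}

\begin{proof}
To a variation $h$ we associate the vector field
$Z=(p_1\cdot h,\dots,p_d\cdot h)$, with values in $W$, and we put
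$F_E(h)=\int_E\ell\cdot Dh=\int_E\operatorname{div}Z$.
Lemma~\ref{lem:loss} holds for any exhaustion, with $E$ in place of $Q_T$.
Indeed, the shape of $Q_T$ was used only twice. Inequality \eqref{hardy}
now holds pointwise, because $h^{(i)}=h$. And when
$D(\theta h)\in L^1(\Omega)$, the limit of $F_E(\theta h)$ does not depend
on the exhaustion, so it is $0$.

Let $(r-1)(q-1)\le1$, and let $\mathcal E$ consist of all bounded
measurable sets. Suppose that \eqref{over} holds for all such sets
containing $]0,R_0]^d$. Let $M$ be the set of $s\in\Omega$ whose
orthogonal projection onto $W^\perp$ lies in a fixed cube, chosen so large
that $M\supseteq\,]0,R_0]^d$. The closure of $M$ is a polyhedron with
recession cone $K$, so it lies within bounded distance of $K$. Hence the
convex set $E_R=M\cap\{|s|<R\}$ has volume $v(R)\le CR^r$ for $R\ge1$. The
field $Z$ vanishes on $\partial\Omega$ and is tangent to the other facets
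of $M$. Put $N(R)=\int_{E_R}|h|^q$. By the divergence theorem, for almost
all large $R$,
\[
\gamma(1+N(R))\le C\int_{M\cap\{|s|=R\}}|h|\le Cv'(R)^{1/q'}N'(R)^{1/q}.
\]
Thus $(v')^{1-q}\le CN'(1+N)^{-q}$ is integrable at infinity. But Jensen's
inequality gives
\[
\int_R^{2R}(v')^{1-q}\ge R\,\big(v(2R)/R\big)^{1-q}
\ge cR^{1-(r-1)(q-1)}\ge c ,
\]
a contradiction. So the minimizers of $\Lambda$ are $\mathcal E$-maximal.

Now let $(r-1)(q-1)>1$, and let $W_0$ be the span of $K$. Write
$s=(2,\dots,2)+u+u'$ with $u\in W_0$ and $u'\in W_0^\perp$. Choose smooth
functions as follows: $\psi$ on the unit sphere of $W_0$, supported in
$K$, with integral $1$; $b$ on $W_0^\perp$, supported in the unit ball,
with integral $1$ ($b=1$ if $r=d$); and $\chi$ on $\R$, equal to $0$ on
$]-\infty,1]$ and to $1$ on $[2,+\infty[$. The vector field
\[
Z_R=\chi(|u|/R)\,\psi(u/|u|)\,b(u')\,\frac u{|u|^r}
\]
has values in $W$ and is supported in $[1,+\infty[^d$. Its divergence
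$R^{-1}\chi'(|u|/R)\,\psi\,b\,|u|^{1-r}$ has compact support and integral
$1$. Moreover,
\[
\int_\Omega(|Z_R|+|\nabla Z_R|)^q
\le C\int_R^\infty\varrho^{-(r-1)(q-1)}\,d\varrho\longrightarrow0 .
\]
Compose $Z_R$ with a linear right inverse of the map
$\xi\mapsto(\xi\cdot p_i)_i$ from $\R^n$ onto $W$. This gives variations
$h_R$ with $\|Dh_R\|_q\to0$ and $F_E(h_R)=1$ for every $E$ containing a
large enough cube. By item~3 of Lemma~\ref{lem:loss}, no exhaustion admits
a maximal field.
\end{proof}


\section{Illustrative examples}

\begin{ex}\label{ex:sharp}
We take a concave version of the first illustrative example of
\cite{MMT}. Let $n=1$, $\alpha>0$, $\beta>0$, and
\[
L(u,v)=-|u-\alpha|^q-\sum_i|v_i|^q+\beta\sum_iv_i,\qquad g_i=\alpha .
\]
Hypothesis \textup{(H)} holds with $x^\circ=\alpha$ and $p_i=\beta$. If
$\II=+\infty$, then $x_*=\alpha$ is the only weakly maximal field, and it
violates \eqref{tvc2} because
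$\langle p_i\cdot x_*\rangle_{i,T}=\alpha\beta>0$. If $\II<+\infty$, the
problem has no solution. Hence, on any product of unbounded time scales,
exactly one of the following is true: the conclusion of item~1 of
Theorem~\ref{thm:tvc} holds whenever its hypotheses on $x_*$ do, or every
problem satisfying \textup{(H)} is solvable.
\end{ex}

\begin{ex}
Let $d=q=2$ in Example~\ref{ex:sharp}. A solution exists if and only if
\[
\int^{+\infty}\!\!\int^{+\infty}
\frac{\Delta t_1\Delta t_2}{(\sigma_1(t_1)+\sigma_2(t_2))^2}=+\infty .
\]
This holds in continuous time, in discrete time, and whenever
$\T_1=\T_2$. Now fix $\vartheta\ge0$ and take
\[
\T_1=\{0\}\cup\{2^{m^2}:m\ge1\},\qquad
\T_2=\{0\}\cup\{m^\vartheta2^{m^2}:m\ge1\}.
\]
Each gap is comparable with its right endpoint. So the integral is
comparable with the sum of $\min(t_1/t_2,t_2/t_1)$ over all
$t_1=2^{l^2}$, $t_2=m^\vartheta2^{m^2}$. The terms with $l\ne m$ are at
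most $m^\vartheta2^{-l-m}$, and those with $l=m$ equal $m^{-\vartheta}$.
Thus a solution exists if and only if $\vartheta\le1$. For $\vartheta>1$
the problem is solvable on $\T_1\times\T_1$ and on $\T_2\times\T_2$, but
not on $\T_1\times\T_2$.
\end{ex}

\begin{ex}
Take continuous time and zero initial data. By Theorem~\ref{thm:signs},
the scalar problem with Lagrangian
$-x^2-|\nabla x|^2+\sum_i\beta_i\partial_ix$ has a weakly maximal field if
and only if at most two of the $\beta_i$ are positive and at most two are
negative. For $n=d$ and the Lagrangian
$-|x|^2-|\nabla x|^2+\operatorname{div}x$, we have $r=d$ in
Theorem~\ref{thm:rank}. The zero field is weakly maximal when $d\le2$.
When $d\ge3$ there is no maximal field for any exhaustion, although the
Lagrangian is a strictly concave quadratic polynomial.
\end{ex}


\section{Conclusion and future work}

For value losses of order $q$, the integral \eqref{test} identifies the
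products of time scales on which the transversality condition needs no
hypothesis on the interchange of limits. The remaining products are
exactly those on which Brock's existence theorem holds under (H). A single
time scale always belongs to the second class, so some additional
hypothesis in \cite{MMT} is unavoidable.

Two questions are left open. When $0$ lies in the convex hull of the
nonzero costates, Theorem~\ref{thm:ex} gives sufficient conditions for
existence and for nonexistence that need not meet, and along boxes we have
closed this gap only in continuous time with $q=2$. Also, our proof that
a weakly maximal field has finite loss uses concavity. We do not know
whether item~2 of Theorem~\ref{thm:ex} remains true without it.


\end{document}
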